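\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Ep}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\onorm}[1]{\|#1\|_{\mathrm{or}}}

\title{The exact order of the conditional likelihood error\\ in minimum information dependence modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the conditional likelihood of a minimum information dependence model approximates the full likelihood.
Sei and Yano bounded the difference of the two log likelihood ratios, per observation and uniformly in the parameter, by a rate that deteriorates with the dimension of the data.
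We show that the correct rate is $1/n$.
It holds for bounded measurable canonical statistics on arbitrary domains, with a constant free of the marginals and of the dimension of the parameter.
More generally, for any class of dependence functions that contains independence and has bounded odds ratios, the worst error over the marginals equals an explicit Rademacher complexity up to constant factors.
If the odds ratios are unbounded, this error is infinite.
We also prove that the sufficient condition of Sei and Yano for the existence of the model is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the marginal distributions are unknown, a classical way to study dependence is to condition on the observed marginals, as in Fisher's exact test.
\citet{SY} extended this approach to mixed-domain data.
Their minimum information dependence model has the density
\begin{align}
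p(x;\theta,\nu)=\exp\Big(\theta^\top h(x)-\sum_{i=1}^d a_i(x_i;\theta,\nu)-\psi(\theta,\nu)\Big)\prod_{i=1}^d r_i(x_i;\nu),
\label{eq:model}
\end{align}
where $\theta\in\Theta\subset\mathbb{R}^K$, and the functions $a_i$ and $\psi$ are chosen to give the marginal densities $r_i$.
Conditioning on the $d$ marginal empirical distributions eliminates $a_i$, $\psi$ and $r_i$.

The justification for this step is their Theorem~2.
Suppose that $\Theta$ is bounded, $h$ is Lipschitz, and each domain has $\varepsilon$-covering number $O(\varepsilon^{-\alpha})$.
The theorem states that the conditional and full log likelihood ratios, divided by the sample size $n$, differ in expected supremum norm by $O(\varepsilon_n)$, where
\begin{align}
\varepsilon_n=\max\Big\{n^{-\frac{(d-1)\alpha+1}{2(d\alpha+1)}}(\log n)^{-\frac{\alpha}{2(d\alpha+1)}},\ \Big(\frac{\log n}{n}\Big)^{\frac1{d\alpha+1}}\Big\}.
\label{eq:oldrate}
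\end{align}
For five real variables this rate is about $n^{-1/6}$.

In this paper, we find the exact order of the error.
We replace $\{\theta^\top h\}$ by an arbitrary class of functions and prove upper and lower bounds that match, for every $n$, in the worst case over the marginals (Theorem~\ref{thm:main}).
The answer is the squared Rademacher complexity of the odds ratios plus its second-order analogue.
For the model (\ref{eq:model}), it replaces $\varepsilon_n$ by the optimal rate $1/n$ (Corollary~\ref{cor:SY}).
No metric or smoothness is needed, the error has an exponential tail, and $K$ may be infinite.
Even for the class of all $1$-Lipschitz functions the error is $o(\varepsilon_n)$; on cubes of dimension $\alpha\ge2$ its exact order is $n^{-1/\alpha}$.

We also complete the existence theorem of \citet{SY} by showing that their three notions of feasibility coincide (Theorem~\ref{thm:feasible}).
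They left this as an open problem.

The closest other results concern two variables and one fixed dependence function.
\citet{HLP} proved, under square-integrability and spectral conditions, that the laws of the marginal empirical distributions with and without dependence are contiguous.
The same likelihood ratio is studied in the broken sample problem \citep{BH,JWX}.
These papers allow some unbounded densities, but they do not address a supremum over a class.
The normalizing constant of the conditional likelihood is a permanent.
For $d=2$ its asymptotics are given by \citet{Mc} and \citet{DLP}, and for general $d$ \citet{BS} estimated it up to a polynomial factor.
We use the recursion of the last paper, together with the strong convexity argument that \citet{RS} applied to entropic optimal transport with a fixed cost.

Section~\ref{sec:model} recalls the model and treats its existence.
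Section~\ref{sec:inference} states the main theorem and its consequences, and Section~\ref{sec:future} lists what remains open.
Appendix~\ref{app:properties} collects two deterministic properties of the model.
The proofs of the results are in Appendix~\ref{app:proofs}.

\section{Minimum information dependence model}\label{sec:model}

This section fixes the notation, settles the question of existence, and introduces the odds ratios in which our bounds are expressed.

\subsection{Definition}

Let $d\ge2$, and let $\cX_1,\ldots,\cX_d$ be measurable spaces in which points are measurable.
Put $\cX=\prod_i\cX_i$.
Given probability measures $\mu_i$ on $\cX_i$, write $\mu=\bigotimes_i\mu_i$ and $\mu_{-i}=\bigotimes_{j\ne i}\mu_j$.
For a measurable function $H:\cX\to\mathbb{R}$, the model is the law $\xi_H\,\dd\mu$, where
\begin{align}
\xi_H(x)=\exp\Big(H(x)-\sum_{i=1}^d a_i(x_i)-\psi\Big),\qquad
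\int\xi_H\,\dd\mu_{-i}=1\quad(i=1,\ldots,d).
\label{eq:xi}
\end{align}
We write $\xi_{H,\mu}$ when the marginals vary.
The choice $H=\theta^\top h$ and $\dd\mu_i=r_i\,\dd x_i$ gives (\ref{eq:model}).

\subsection{Existence and uniqueness}

\begin{definition}[\citealp{SY}]
A function $H\in L_1(\mu)$ is \emph{feasible} if (\ref{eq:xi}) holds almost everywhere with real-valued measurable $a_i$ such that $\sum_i a_i$ is integrable with mean zero under $\xi_H\,\dd\mu$.
It is \emph{strongly feasible} if, in addition, $a_i\in L_1(\mu_i)$ for all $i$.
It is \emph{moderately feasible} if $\int e^{H-\sum_i b_i}\dd\mu<\infty$ for some $b_i\in L_1(\mu_i)$.
\end{definition}

Theorem~1 of \citet{SY} states that a moderately feasible $H$ is feasible, and that $\sum_i a_i$ and $\psi$ are then unique.
The converse also holds.

\begin{theorem}\label{thm:feasible}
For $H\in L_1(\mu)$, feasibility, strong feasibility and moderate feasibility are equivalent.
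\end{theorem}

The short proof is in Appendix~\ref{app:feasible}.
For $d=2$, integrability of the functions $a_i$ is familiar from the theory of Schr\"odinger bridges; see Section~2 of \citet{Nutz}.

\citet{SY} also conjectured that $\psi(\theta)$ is analytic in the interior of its domain.
This is false for unbounded $h$.

\begin{example}[a potential that is not analytic]
Let $\mu_1$ be standard normal, let $\mu_2$ be uniform on $\{-1,1\}$, and let $H=\theta x_1x_2$.
For every real $\theta$, the function $e^{\theta x_1x_2}/\cosh(\theta x_1)=1+x_2\tanh(\theta x_1)$ solves (\ref{eq:xi}).
Hence $\psi(\theta)=\Ep\log\cosh(\theta X_1)$.
The series $\log\cosh t=\sum_k c_kt^{2k}$ has radius of convergence $\pi/2$, and all derivatives of $\log\cosh$ are bounded on $\mathbb{R}$.
The Taylor series of $\psi$ at $0$ is therefore $\sum_k c_k(2k-1)!!\,\theta^{2k}$, which has radius zero.
\end{example}

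\subsection{Odds ratios}

Fix $i\ne j$ and a base point $z\in\cX$.
Let $z[u,v]$ denote $z$ with its $i$-th and $j$-th coordinates replaced by $u$ and $v$.
The odds ratios of $H$ are
\[
\omega_H^{ijz}(u,v)=\exp\big\{H(z[u,v])-H(z[u,z_j])-H(z[z_i,v])+H(z)\big\}.
\]
They do not involve the marginals, and $H$ and $\log\xi_H$ have the same odds ratios.
Define the seminorm $\onorm{H}=\sup_{i\neq j,z,u,v}|\log\omega_H^{ijz}(u,v)|$.
For a nonempty class $\cH$ of measurable functions, put $B=\sup_{H\in\cH}\onorm{H}$.

\begin{assumption}\label{ass}
We have $B<\infty$, and $\cH$ is separable with respect to $\onorm{\cdot}$.
\end{assumption}

Changing one coordinate at a time expresses $H(x)-\sum_iH(x_i,z_{-i})+(d-1)H(z)$ as a sum of $\binom d2$ log odds ratios.
So, after subtracting an additive function, we have $|H|\le\binom d2\onorm{H}$.
Under Assumption~\ref{ass} the model therefore exists for all marginals.
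We use the version of $\xi_H$ for which (\ref{eq:xi}) holds at every point.
It depends continuously on $H$ (Appendix~\ref{app:scaling}), and separability serves only to make suprema over $\cH$ measurable.

\section{Inference}\label{sec:inference}

We now compare the conditional likelihood with the full likelihood.

\subsection{Decomposition of the likelihood}

Let $x(1),\ldots,x(n)$ be the observations, and let $\mathbb{S}_n$ be the symmetric group.
For $\pi\in\mathbb{S}_n^d$, put $x^\pi(t)=(x_i(\pi_i(t)))_{i=1}^d$.
The conditional likelihood given the marginal empirical distributions is \citep[Lemma~1]{SY}
\[
f_n(H)=\frac{\exp\sum_tH(x(t))}{\sum_{\pi\in\mathbb{S}_n^d}\exp\sum_tH(x^\pi(t))}.
\]
Additive functions cancel in this ratio, so
\[
\prod_{t=1}^n\xi_H(x(t))=(n!)^df_n(H)\,e^{\ell_n(H)},\qquad
\ell_n(H)=\log\Big\{\frac1{(n!)^d}\sum_{\pi\in\mathbb{S}_n^d}\prod_{t=1}^n\xi_H(x^\pi(t))\Big\}.
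\]
If $H_0$ is the true function, the difference between the two log likelihood ratios is
\[
D_n(H)=\log\frac{\prod_t\xi_{H_0}(x(t))}{\prod_t\xi_H(x(t))}-\log\frac{f_n(H_0)}{f_n(H)}=\ell_n(H_0)-\ell_n(H).
\]
Write $\Ep_{H_0}$ for the expectation under i.i.d.\ sampling from $\xi_{H_0}\dd\mu$.
Theorem~2\,(1) of \citet{SY} bounds $\Ep_{H_0}\sup_H|D_n(H)|$ by a multiple of $n\varepsilon_n$.
We study
\[
\cE_n=\sup_{\mu_1,\ldots,\mu_d}\ \sup_{H_0\in\cH}\ \Ep_{H_0}\sup_{H\in\cH}|D_n(H)|.
\]

\subsection{Accuracy of the conditional likelihood}

Let $\sigma_1,\ldots,\sigma_n,\sigma_1',\ldots,\sigma_n'$ be independent uniform signs.

\begin{definition}
The \emph{odds ratio complexity} of $\cH$ is $\Gamma_n=(R_{1,n}^2+R_{2,n})/n$, where
\begin{align*}
R_{1,n}&=\sup\ \Ep\sup_{H\in\cH}\Big|\sum_{s=1}^n\sigma_s\,\omega_H^{ijz}(u_s,v)\Big|,&
R_{2,n}&=\sup\ \Ep\sup_{H\in\cH}\Big|\sum_{s,t=1}^n\sigma_s\sigma'_t\,\omega_H^{ijz}(u_s,v_t)\Big|.
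\end{align*}
The outer suprema are over $i\ne j$, $z\in\cX$, and all points $u_s\in\cX_i$ and $v,v_t\in\cX_j$, with repetitions allowed.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge1$.
In (1) and (2), the positive constants $c$ and $C$ depend only on $d$ and $B$.
\begin{enumerate}
\item[(1)] Under Assumption~\ref{ass}, let the observations be i.i.d.\ from any law with marginals $\mu_1,\ldots,\mu_d$. Then
\[
\Ep\exp\Big(\frac{\sup_{H\in\cH}|\ell_n(H)|}{C\,\Gamma_n}\Big)\le2.
\]
\item[(2)] Under Assumption~\ref{ass}, if $0\in\cH$ and $B>0$, then
\[
c\,\Gamma_n\le\cE_n\le C\,\Gamma_n.
\]
\item[(3)] If $0\in\cH$ and $B=\infty$, then, with $H_0=0$, the supremum of $\Ep_0|D_n(H)|$ over $H\in\cH$ and over finitely supported marginals is infinite.
\end{enumerate}
\end{theorem}

In the remaining case $B=0$, the model contains only independence and $D_n=0$.

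The theorem is proved in Appendix~\ref{app:main}.
We first reduce $\ell_n$ to a degenerate $V$-statistic, with an error controlled by the squared violations of the marginal equations.
Both quantities involve the unknown functions $a_i$.
The key step is a multiplier inequality for double Rademacher sums (Lemma~\ref{lem:multiplier}), which inserts or removes these functions at a cost of $R_{1,n}^2$.
Since it works in both directions, it yields the lower bound as well as the upper bound.

Clearly $R_{1,n}\le e^Bn$ and $R_{2,n}\le nR_{1,n}$.
We thus obtain a necessary and sufficient condition for the approximation to be valid.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}\,(2), $\cE_n/n\to0$ if and only if $R_{1,n}/n\to0$.
\end{corollary}

The lower bound in Theorem~\ref{thm:main} uses unfavorable marginals.
An error of order one, however, is already present for fixed marginals.

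\begin{lemma}\label{lem:lower}
Fix the marginals, two functions $H_0,H$ with bounded log odds ratios, and $i\ne j$.
Let $g:\cX_i\to[-1,1]$ and $g':\cX_j\to[-1,1]$ have mean zero, and put $\rho=\int g(x_i)g'(x_j)(\xi_H-\xi_{H_0})\dd\mu$.
Then $\Ep_{H_0}|D_n(H)|\ge\rho^2/12$ for every $n$.
\end{lemma}

\begin{proof}
Let $W=n^{-1}\sum_tg(x_i(t))\sum_tg'(x_j(t))$.
Its means under $H$ and $H_0$ differ by $\rho$.
Each of the two sums has fourth moment at most $3n^2$, so $\Ep W^2\le3$ under both laws.
The statistic $W$ is invariant under $\mathbb{S}_n^d$, and the likelihood ratio on the invariant $\sigma$-field is $e^{-D_n(H)}$.
By the Cauchy--Schwarz inequality,
\[
\rho^2\le\Ep_{H_0}[W^2(e^{-D_n}+1)]\ \Ep_{H_0}|e^{-D_n}-1|\le12\,\Ep_{H_0}(1-e^{-D_n})_+\le12\,\Ep_{H_0}|D_n|.\qedhere
\]
\end{proof}

\subsection{Practical examples}

The complexity $\Gamma_n$ can be evaluated without solving (\ref{eq:xi}).
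For $\alpha\ge0$, put
\[
\delta_n=\begin{cases}n^{-1},&\alpha<1,\\ n^{-1}\log(2n),&\alpha=1,\\ n^{-1/\alpha},&\alpha>1.\end{cases}
\]
Comparison with (\ref{eq:oldrate}) shows that $\delta_n=o(\varepsilon_n)$ for all $\alpha$ and $d$.

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item[(1)] If $\cH\subset\{\langle\theta,h\rangle:\|\theta\|\le1\}$, where $h$ takes values in a separable Hilbert space and $\|h(x)\|\le b$, then $\Gamma_n\le2e^{8b}$.
\item[(2)] If $\cH\subset\{\theta^\top h:\theta\in\mathbb{R}^K,\ \|\theta\|_1\le1\}$ and $|h_k(x)|\le b$ for all $k$, then $\Gamma_n\le C(b)\log(2K)$.
\item[(3)] If $\cH$ lies in a linear space of dimension $K\ge1$ and $B<\infty$, then $\Gamma_n\le C(B)K$.
\item[(4)] Let each $\cX_i$ be a metric space with $\varepsilon$-covering number $O(\varepsilon^{-\alpha})$, and let $\cH$ consist of all $1$-Lipschitz functions on $\cX$.
Then $\Gamma_n=O(n\delta_n)$.
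If each $\cX_i$ is $[0,1]^\alpha$ with an integer $\alpha\ge2$, then $\cE_n/n$ is of exact order $n^{-1/\alpha}$.
\end{enumerate}
\end{theorem}

Part (3) and Theorem~\ref{thm:main} give a dichotomy for nontrivial finite-dimensional models that contain independence.
Either $\cE_n$ stays between two positive constants, or no bound free of the marginals exists for any $n$.

We return to the model (\ref{eq:model}).
The next result improves both parts of Theorem~2 of \citet{SY}.
We index $f_n$ and $D_n$ by $\theta$.

\begin{corollary}\label{cor:SY}
Let the observations be i.i.d.\ from $p(\cdot;\theta_0,\nu_0)$ with $\theta_0\in\Theta$.
Suppose that $h$ is measurable and $b=\sup_{\theta\in\Theta}\|\theta\|\cdot\sup_x\|h(x)\|<\infty$.
\begin{enumerate}
\item[(1)] There is a constant $C$, depending only on $d$ and $b$, such that for all $n$ and $y>0$,
\[
\Ep\sup_{\theta\in\Theta}\frac{|D_n(\theta)|}n\le\frac Cn,\qquad
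\Pr\Big(\sup_{\theta\in\Theta}|D_n(\theta)|>y\Big)\le2e^{-y/C}.
\]
The rate $1/n$ is exact whenever some $\theta\in\Theta$ gives a bivariate marginal different from that of $\theta_0$.
\item[(2)] Suppose further that each $\cX_i$ is a metric space with $\varepsilon$-covering number $O(\varepsilon^{-\alpha})$, and that the functions $\log r_i(\cdot;\nu)$ are Lipschitz uniformly in $\nu$.
Then, for every set $\mathrm{S}$ of marginal parameters,
\[
\Ep\sup_{\theta\in\Theta,\,\nu\in\mathrm{S}}\frac1n\Big|\log\frac{\prod_tp(x(t);\theta_0,\nu_0)}{\prod_tp(x(t);\theta,\nu)}-\log\frac{f_n(\theta_0)}{f_n(\theta)}\Big|
\le C\Big\{\sup_{\nu\in\mathrm{S}}\sum_{i=1}^d\|r_i(\cdot;\nu)-r_i(\cdot;\nu_0)\|_1+\delta_n\Big\},
\]
where $C$ depends neither on $n$ nor on $\mathrm{S}$.
\end{enumerate}
\end{corollary}

The hypotheses of \citet{SY} imply $b<\infty$, because a Lipschitz function on a totally bounded space is bounded.
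Theorem~\ref{thm:examples} and Corollary~\ref{cor:SY} are proved in Appendices~\ref{app:examples} and \ref{app:SY}.

\begin{remark}[conditional maximum likelihood]
Any maximizer of $f_n$ over $\cH$ maximizes the full log likelihood with the true marginals up to the additive error $2\sup_H|\ell_n(H)|$.
In the setting of Corollary~\ref{cor:SY}\,(1), this error is bounded in probability however fast $K$ grows with $n$, as long as $d$ and $b$ are fixed.
\end{remark}

\section{Future directions}\label{sec:future}

Our bounds, like those of \citet{SY}, do not cover unbounded odds ratios, such as those of the Gaussian and Poisson models with $h=x_1x_2$.
By Theorem~\ref{thm:main}\,(3), any bound for these models must depend on the marginals.
Finding the right dependence is open.

We have not tracked how the constants grow with $d$ and $B$.
This matters for graphical models with many variables.
Finally, we do not claim that the logarithm in Theorem~\ref{thm:examples}\,(4) is sharp when $\alpha=1$.

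\appendix

\section{Properties of the model}\label{app:properties}

In this appendix, $\kappa$ is a measurable function on $\cX$ with $1/A\le\kappa\le A$.
All constants, including those in $O(\cdot)$, depend only on $d$ and $A$.

\subsection{Properties of the potential function}\label{app:scaling}

Let $\lambda=\bigotimes_i\lambda_i$ be a product probability measure.
The function $\log\kappa$ is moderately feasible, so there are $a_i$ and $\psi$ with
\begin{align}
e^{a_i(x_i)+\psi}=\int\kappa\,e^{-\sum_{j\ne i}a_j}\dd\lambda_{-i}.
\label{eq:sinkhorn}
\end{align}
We use this equation to define $a_i$ at every point.
It shows that the oscillation of $a_i$ is at most $2\log A$.
Shifting by constants, we arrange that $\int a_i\,\dd\lambda_i=0$ for each $i$.
Then $a_i$ and $\psi$ are unique and bounded by $C$.
With $\bar a(x)=\sum_ia_i(x_i)$, we call $\kappa e^{-\bar a-\psi}$ the \emph{scaling} of $\kappa$ and write $\psi=\psi(\kappa,\lambda)$.
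Put
\[
m=\int\kappa\,\dd\lambda,\qquad\kappa_i=\int\kappa\,\dd\lambda_{-i},\qquad V=\sum_{i=1}^d\int(\kappa_i-1)^2\dd\lambda_i.
\]
Estimates of the following kind are known \citep{CL,RS}; we prove the form that we need.

\begin{lemma}\label{lem:scaling}
\begin{enumerate}
\item[(1)] $\psi\le\log\int\kappa e^{-\sum_ib_i}\dd\lambda$ for all bounded $b_i$ with $\int b_i\,\dd\lambda_i=0$.
\item[(2)] $\log m-CV\le\psi\le\log m$.
\item[(3)] $|\psi|+\sum_i\|a_i\|_\infty\le C\max_i\|\kappa_i-1\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the scaling.
Then $\int\kappa e^{-\sum b_i}\dd\lambda=e^\psi\int\xi e^{\bar a-\sum b_i}\dd\lambda\ge e^\psi$ by Jensen's inequality, which is (1).

Put $N^2=\int\bar a^2\dd\lambda=\sum_i\int a_i^2\dd\lambda_i$.
On the range of $\bar a$ we have $e^{-y}\ge1-y+cy^2$.
Together with (1) for $b_i=0$, this gives
\[
m\ge e^\psi=\int\kappa e^{-\bar a}\dd\lambda\ge m-\sum_i\int(\kappa_i-1)a_i\,\dd\lambda_i+cN^2\ge m-\sqrt V N+cN^2.
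\]
Hence $N\le C\sqrt V$ and $0\le m-e^\psi\le CV$.
As $e^\psi\ge c$, (2) follows.

By (\ref{eq:sinkhorn}), $e^{a_i+\psi}=\kappa_i+O(N)$ uniformly.
Thus $\|a_i+\psi\|_\infty\le C\max_j\|\kappa_j-1\|_\infty$.
Integration against $\lambda_i$ gives the same bound for $|\psi|$, and (3) follows.
\end{proof}

Let Assumption~\ref{ass} hold, and take the bounded representatives of $H,H'\in\cH$ described after it, with a common base point.
Then $|\log\xi_H|\le C(d,B)$.
Applying (3) to $\kappa=\xi_{H,\mu}e^{H'-H}$ and $\lambda=\mu'$ gives
\begin{align}
\|\log\xi_{H,\mu}-\log\xi_{H',\mu'}\|_\infty\le C(d,B)\Big(\onorm{H-H'}+\sum_i\|\mu_i-\mu_i'\|_1\Big),
\label{eq:stability}
\end{align}
where $\|\cdot\|_1$ is the total variation norm.

\subsection{Relationship with the permanent}

Let $M=(M_1,\ldots,M_d)$, where $M_i$ is a list of $n$ points of $\cX_i$.
Repeated values are treated as distinct points.
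Let $\lambda^M$ be the product of the uniform distributions on the lists, and put
\[
Z(\kappa,M)=\frac1{(n!)^d}\sum_{\pi\in\mathbb{S}_n^d}\prod_{t=1}^n\kappa\big(M_1(\pi_1(t)),\ldots,M_d(\pi_d(t))\big).
\]
\citet{BS} proved the next lemma with $O(\log n)$ in place of $C$.
We follow their induction but average over the deleted tuple, which cancels the term of order $1/n$.

\begin{lemma}\label{lem:permanent}
For all $n$ and $M$, $|\log Z(\kappa,M)-n\psi(\kappa,\lambda^M)|\le C$.
\end{lemma}

\begin{proof}
Let $\xi$ be the scaling of $\kappa$ for $\lambda=\lambda^M$.
Put $G(M)=Z(\kappa,M)e^{-n\psi(\kappa,\lambda)}=Z(\xi,M)$, which equals $1$ if $n=1$.
Let $n\ge2$.
For $x\in\prod_iM_i$, let $M-x$ be obtained by deleting $x_i$ from $M_i$ for each $i$, and put $\psi_x=\psi(\xi,\lambda^{M-x})$.
The functions $\xi$ and $\kappa$ have the same scaling for $\lambda^{M-x}$.
Conditioning on the tuple with $t=1$ therefore gives
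\begin{align}
G(M)=\int\xi(x)Z(\xi,M-x)\,\dd\lambda(x)=\int\xi(x)e^{(n-1)\psi_x}G(M-x)\,\dd\lambda(x).
\label{eq:recursion}
\end{align}
We show that the weights in the last integral have total mass $\exp O(n^{-2})$.
Since $\sum n^{-2}<\infty$, the lemma then follows by induction.

Consider functions on the disjoint union of the $M_i$, with the inner product $\langle g,g'\rangle=n^{-1}\sum_ug(u)g'(u)$.
Let $\xi_{ij}$ be the bivariate marginal densities of $\xi$.
For $u\in M_i$ and $v\in M_j$, put $k(u,v)=\xi_{ij}(u,v)-1$ if $i\ne j$, and $k(u,v)=0$ if $i=j$.
Define $Tg(u)=n^{-1}\sum_vk(u,v)g(v)$, and let $\Pi$ be the projection that centers a function on each $M_i$.
Then $T$ is symmetric, $T=T\Pi=\Pi T$, and $\operatorname{tr}T=0$.
Put $e_x=n1_{\{x_1,\ldots,x_d\}}-1$.
If $X$ has the law $\xi\,\dd\lambda$, then, because $\xi\ge c$,
\begin{align}
\Ep\langle e_X,g\rangle^2=\operatorname{Var}\sum_ig(X_i)=\langle g,(\Pi+T)g\rangle\ge c\langle g,\Pi g\rangle.
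\label{eq:cov}
\end{align}
In particular, $\|(I+T)^{-1}\|\le C$.

Fix $x$ and put $\eta=1/(n-1)$.
The factors of $\lambda'=\lambda^{M-x}$ are $\lambda_i'=\lambda_i-\eta(\delta_{x_i}-\lambda_i)$.
Note that $Te_x=\sum_jk(\cdot,x_j)$ and $\langle e_x,Te_x\rangle=\sum_{i,j}k(x_i,x_j)$ are bounded by $C$.
Expanding the product measure, we get
\[
\int\xi\,\dd\lambda'_{-i}=1-\eta Te_x+O(\eta^2)\ \text{ on }M_i,\qquad
m':=\int\xi\,\dd\lambda'=1+\frac{\eta^2}2\langle e_x,Te_x\rangle+O(\eta^3).
\]
Let $a=(a_i)$ be the centered functions that scale $\xi$ for $\lambda'$.
By Lemma~\ref{lem:scaling}, $\|a\|_\infty=O(\eta)$ and $\psi_x=O(\eta^2)$.
Also $\int a_i\,\dd\lambda_i=O(\eta^2)$.
Linearizing (\ref{eq:sinkhorn}) now yields
\[
(I+T)a=-\eta Te_x+O(\eta^2).
\]
Next, expand the identities $e^{\psi_x}=\int\xi e^{-\bar a}\dd\lambda'$ and $0=\int\xi\bar ae^{-\bar a}\dd\lambda'$ to second order, and eliminate $\int\xi\bar a^2\dd\lambda'$.
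This gives
\[
e^{\psi_x}=m'-\frac12\int\xi\bar a\,\dd\lambda'+O(\eta^3)=m'+\frac\eta2\langle Te_x,a\rangle+O(\eta^3)=1+\frac{\eta^2}2q(x)+O(\eta^3),
\]
where
\[
q(x)=\langle e_x,Te_x\rangle-\langle Te_x,(I+T)^{-1}Te_x\rangle=\langle e_x,T(I+T)^{-1}e_x\rangle.
\]
The first expression shows that $|q|\le C$.
The second, with (\ref{eq:cov}), shows that
\[
\Ep q(X)=\operatorname{tr}\{T(I+T)^{-1}(\Pi+T)\}=\operatorname{tr}T=0.
\]
As $e^{(n-1)\psi_x}=1+\eta q(x)/2+O(\eta^2)$, the total mass in (\ref{eq:recursion}) is $1+O(\eta^2)$.
It is also at least $c$, because $(n-1)\psi_x=O(\eta)$.
Its logarithm is thus $O(n^{-2})$.
\end{proof}

\section{Proof of the results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}

Strong feasibility implies moderate feasibility, by taking $b_i=a_i$.
Moderate feasibility implies feasibility by Theorem~1 of \citet{SY}.

Let $H$ be feasible.
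Choose $L$ such that every set $\{|a_j|\le L\}$ has positive measure.
Fix $i$, and put $F=\prod_{j\ne i}\{|a_j|\le L\}$ and $w=\mu_{-i}(F)$.
Restrict the integral in the $i$-th marginal equation to $F$ and apply Jensen's inequality.
For almost every $x_i$, this gives
\[
a_i(x_i)+\psi\ge\log w-(d-1)L-\frac1w\int|H(x)|\,\dd\mu_{-i}.
\]
So there are $g_i\in L_1(\mu_i)$ with $a_i+g_i\ge0$.
The sum $\sum_i(a_i+g_i)$ is integrable under $\xi_H\dd\mu$, and hence so is each of its nonnegative terms.
The marginals of this law are the $\mu_i$, so $a_i\in L_1(\mu_i)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

After some preparation, the proof has four steps.
The first reduces $\ell_n$ to two empirical averages, and the second bounds them.
The last two bound $R_{1,n}$ and $R_{2,n}$ in terms of $\cE_n$.

Until the last paragraph, Assumption~\ref{ass} is in force and constants depend only on $d$ and $B$.
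For the upper bounds, only an upper bound on $B$ is used.
By (\ref{eq:stability}) we may take $\cH$ countable.
We write $R_1,R_2$ for $R_{1,n},R_{2,n}$, and $\|y\|_\cH=\sup_H|y_H|$.
The $L_p$ norm of a random variable is $\|\cdot\|_{L_p}$.

\medskip\noindent\textbf{Preparation: lemmas.}
We use the following facts.
The first three are in Chapters~4 and 6 of \citet{LT}, and the fourth is Jensen's inequality.
\begin{enumerate}
\item[(P1)] \emph{Contraction.} If the maps $\varphi_s$ are $1$-Lipschitz and vanish at $0$, then $\Ep\|\sum_s\sigma_s\varphi_s(y_{H,s})\|_\cH\le2\Ep\|\sum_s\sigma_sy_{H,s}\|_\cH$.
\item[(P2)] \emph{Kahane's inequality.} For fixed vectors $y_s$ in a normed space and $p\ge1$, the $L_p$ norm of $\|\sum_s\sigma_sy_s\|$ is at most $C\sqrt p$ times its mean. Applied twice, this gives the factor $Cp$ for $\|\sum_{s,t}\sigma_s\sigma_t'y_{st}\|$.
\item[(P3)] \emph{Symmetrization.} For independent bounded random vectors $Y_s$, the $L_p$ norm of $\|\sum_s(Y_s-\Ep Y_s)\|$ is at most twice that of $\|\sum_s\sigma_sY_s\|$. If the $Y_s$ are centered, then $\Ep\|\sum_s\sigma_sY_s\|\le2\Ep\|\sum_sY_s\|$.
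\item[(P4)] If the law of $(W_s)$ is invariant under sign changes of the coordinates and $\Ep|W_s|=w$ for all $s$, then $\Ep\|\sum_sW_sy_s\|\ge w\,\Ep\|\sum_s\sigma_sy_s\|$. Deleting terms does not increase $\Ep\|\sum_s\sigma_sy_s\|$.
\end{enumerate}

Taking $v=z_j$ in the definition of $R_1$ gives $R_1\ge c\sqrt n$, and so $\Gamma_n\ge c$.
For families $g=(g_H)$ and $k=(k_H)$ of functions of one and two variables, and lists $\mathbf u,\mathbf v$ of $n$ points, put
\[
S_1(g;\mathbf u)=\Ep\Big\|\sum_s\sigma_sg_H(u_s)\Big\|_\cH,\qquad
S_2(k;\mathbf u,\mathbf v)=\Ep\Big\|\sum_{s,t}\sigma_s\sigma'_tk_H(u_s,v_t)\Big\|_\cH.
\]
Call $g$ \emph{regular} if $|g_H|\le C$ and $S_1(g;\mathbf u)\le CR_1$ for all $\mathbf u$.
Regularity is preserved by sums, by mixtures, and by multiplication by bounded numbers $c_H$.
It is preserved by composition with a Lipschitz function, by (P1) and $R_1\ge c\sqrt n$.
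By polarization it is then preserved by products.
Each operation is used a number of times depending only on $d$, so the constants stay uniform.
By definition, the sections of $\omega_H^{ijz}$ in either variable are regular.

\begin{lemma}\label{lem:multiplier}
Let $g$ be regular, and let the sections $k_H(u,\cdot)$ be regular uniformly in $u$.
Put $(gk)_H(u,v)=g_H(u)k_H(u,v)$.
Then, for all $\mathbf u$ and $\mathbf v$,
\[
S_2(gk;\mathbf u,\mathbf v)\le C\{S_2(k;\mathbf u,\mathbf v)+R_1^2\}.
\]
\end{lemma}

\begin{proof}
We may assume $|g_H|\le1$.
We first note that, for every $I\subset\{1,\ldots,n\}$,
\begin{align}
\Ep\Big\|\sum_{s\in I}\sigma_sg_H(u_s)\Big\|_\cH\le CR_1\sqrt{|I|/n}.
\label{eq:subset}
\end{align}
Indeed, repeat each $u_s$ with $s\in I$ exactly $\lfloor n/|I|\rfloor$ times.
The sum $W_s$ of the signs attached to the copies satisfies $\Ep|W_s|\ge c\sqrt{n/|I|}$, so (P4) gives (\ref{eq:subset}).

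Condition on $\sigma'$.
Put $y_{H,s}=\sum_t\sigma'_tk_H(u_s,v_t)$ and $Y_s=\|y_{H,s}\|_\cH$, and ignore the indices with $Y_s=0$.
We have
\[
y_{H,s}\,g_H(u_s)=\frac{\{y_{H,s}+Y_sg_H(u_s)\}^2-\{y_{H,s}-Y_sg_H(u_s)\}^2}{4Y_s},
\]
and $y\mapsto y^2/(4Y_s)$ is $1$-Lipschitz on $[-2Y_s,2Y_s]$.
By (P1),
\[
\Ep_\sigma\Big\|\sum_s\sigma_sy_{H,s}g_H(u_s)\Big\|_\cH\le4\Ep_\sigma\Big\|\sum_s\sigma_sy_{H,s}\Big\|_\cH+4\Ep_\sigma\Big\|\sum_s\sigma_sY_sg_H(u_s)\Big\|_\cH.
\]
The first term on the right has mean $4S_2(k;\mathbf u,\mathbf v)$.
In the second, write $Y_s=\int_0^\infty1\{Y_s>y\}\,\dd y$.
By (\ref{eq:subset}) and Jensen's inequality, its mean is at most
\[
CR_1\int_0^\infty\Big\{\frac1n\sum_s\Pr(Y_s>y)\Big\}^{1/2}\dd y.
\]
Regularity of the sections and (P2) give $\|Y_s\|_{L_4}\le CR_1$.
The integrand is thus at most $\min(1,CR_1^2/y^2)$, and the integral is at most $CR_1$.
\end{proof}

\begin{lemma}\label{lem:transfer}
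Uniformly in the marginals, in $i$ and in $y\in\prod_{j\ne i}\cX_j$, the family $u\mapsto\xi_H(u,y)$ on $\cX_i$ is regular.
Moreover, with $\xi_H^{ijz}(u,v)=\xi_H(z[u,v])$,
\begin{align*}
S_2(\xi^{ijz};\mathbf u,\mathbf v)&\le C\{S_2(\omega^{ijz};\mathbf u,\mathbf v)+R_1^2\},\\
S_2(\omega^{ijz};\mathbf u,\mathbf v)&\le C\{S_2(\xi^{ijz};\mathbf u,\mathbf v)+R_1^2\}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $u_0\in\cX_i$ and pass from $y$ to another point $y'$ one coordinate at a time.
This gives
\[
\frac{\xi_H(u,y')}{\xi_H(u,y)}=\frac{\xi_H(u_0,y')}{\xi_H(u_0,y)}\prod_{j\ne i}\omega_H^{ijz(j)}(u,y'_j),
\]
where the base points $z(j)$ depend only on $u_0$, $y$ and $y'$.
So the left side is regular in $u$.
Its integral over $y'$ against $\mu_{-i}$ is $1/\xi_H(u,y)$, which is therefore regular.
Since $c\le\xi_H\le C$, so is $\xi_H(u,y)$.

For the two inequalities, use the identity
\[
\xi_H^{ijz}(u,v)=\omega_H^{ijz}(u,v)\,\frac{\xi_H(z[u,z_j])\,\xi_H(z[z_i,v])}{\xi_H(z)}.
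\]
The one-variable factors and their reciprocals are regular.
Apply Lemma~\ref{lem:multiplier} once in each variable.
\end{proof}

\noindent\textbf{First step: reduction to empirical averages.}
Let $\hat\mu_i$ be the marginal empirical distributions, and let $\hat\mu$ be their product.
Put
\[
m_H=\int\xi_H\,\dd\hat\mu,\qquad V_H=\sum_i\int\Big(\int\xi_H\,\dd\hat\mu_{-i}-1\Big)^2\dd\hat\mu_i.
\]
Lemmas~\ref{lem:permanent} and \ref{lem:scaling}\,(2), with $\kappa=\xi_H$, give for every sample
\begin{align}
|\ell_n(H)-n\psi(\xi_H,\hat\mu)|\le C,\qquad|\ell_n(H)-n\log m_H|\le C(1+nV_H).
\label{eq:reduction}
\end{align}
Since $c\le m_H\le C$, the quantities $|\log m_H|$ and $|m_H-1|$ are within constant factors of each other.

\medskip\noindent\textbf{Second step: the upper bound.}
We claim that, for $p\ge1$,
\begin{align}
\big\|\sup_H|m_H-1|\big\|_{L_p}\le\frac{Cp\,(R_1^2+R_2)}{n^2},\qquad
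\big\|\sup_HV_H\big\|_{L_p}\le\frac{Cp\,R_1^2}{n^2}.
\label{eq:moments}
\end{align}
This is trivial for $n<d$, so let $n'=\lfloor n/d\rfloor\ge1$.

We decouple the coordinates by the usual averaging over blocks.
The number $m_H$ is the average of $\xi_H(x_1(t_1),\ldots,x_d(t_d))$ over all index tuples.
Keeping only tuples with distinct entries changes it by $O(1/n)$, which is $O(R_1^2/n^2)$.
The resulting statistic is the average of $\int\xi_H\,\dd\tilde\mu$ over all choices of disjoint index sets $I_1,\ldots,I_d$ of size $n'$.
Here $\tilde\mu=\bigotimes_i\tilde\mu_i$, and $\tilde\mu_i$ is the empirical distribution of $(x_i(t))_{t\in I_i}$.
By Minkowski's inequality it suffices to treat one choice, and for it the $\tilde\mu_i$ are independent.

Put $\zeta_i=\tilde\mu_i-\mu_i$ and expand $\bigotimes_i(\mu_i+\zeta_i)$.
The terms with exactly one factor $\zeta_i$ integrate $\xi_H$ to zero, by (\ref{eq:xi}).
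Grouping the terms with at least two such factors by the first two, we get
\[
\int\xi_H\,\dd\tilde\mu-1=\sum_{i<j}\int\xi_H\,\dd\zeta_i\,\dd\zeta_j\prod_{l<j,\,l\ne i}\dd\mu_l\prod_{l>j}\dd\tilde\mu_l.
\]
In the term $(i,j)$, condition on $(\tilde\mu_l)_{l>j}$ and use Minkowski's inequality to freeze the coordinates other than $i$ and $j$.
Then apply (P3) in each of the two samples, followed by (P2) and (P4).
The $L_p$ norm of the supremum of this term is at most
\[
\frac{Cp}{n'^2}\sup_{z,\mathbf u,\mathbf v}S_2(\xi^{ijz};\mathbf u,\mathbf v).
\]
Lemma~\ref{lem:transfer} now gives the first bound in (\ref{eq:moments}).

For the second bound, fix $i$ and $t$, and condition on $u=x_i(t)$.
Up to $O(1/n)$, the quantity $\int\xi_H(u,\cdot)\,\dd\hat\mu_{-i}$ is an average of $\int\xi_H(u,\cdot)\,\dd\tilde\mu_{-i}$ over disjoint index sets of size $n'$ that avoid $t$.
We have
\[
\int\xi_H(u,\cdot)\,\dd\tilde\mu_{-i}-1=\sum_{j\ne i}\int\xi_H(u,\cdot)\,\dd\zeta_j\prod_{l<j,\,l\ne i}\dd\mu_l\prod_{l>j,\,l\ne i}\dd\tilde\mu_l.
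\]
The sections of $\xi_H$ are regular.
So the same argument, with one symmetrization, bounds the $L_{2p}$ norm of the supremum by $C\sqrt pR_1/n$.
Squaring, averaging over $t$ and summing over $i$ proves (\ref{eq:moments}).

By (\ref{eq:reduction}), (\ref{eq:moments}) and $\Gamma_n\ge c$, we have $\|\sup_H|\ell_n(H)|\|_{L_p}\le Cp\,\Gamma_n$ for all $p\ge1$.
Summing the exponential series proves part (1).
Since $|D_n|\le2\sup_H|\ell_n(H)|$, the upper bound in part (2) follows.

\medskip\noindent\textbf{Third step: the lower bound for the linear term.}
From now on $H_0=0$.
The coordinates of the observations are then independent, and $D_n=-\ell_n$.

Fix $i\ne j$, $z$ and $\mathbf u$.
Take $\mu_i=n^{-1}\sum_s\delta_{u_s}$, and $\mu_l=\delta_{z_l}$ for $l\ne i,j$.
For any vector-valued function $y$ with $\int y\,\dd\mu_i=0$, we have
\begin{align}
\Ep\Big\|\sum_s\sigma_sy(u_s)\Big\|\le e\,\Ep\Big\|\sum_t\sigma_ty(x_i(t))\Big\|\le2e\,\Ep\Big\|\sum_ty(x_i(t))\Big\|.
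\label{eq:desym}
\end{align}
The second inequality is (P3).
For the first, generate the sample by drawing indices $s$ uniformly, and let $W_s$ be the sum of the signs of the draws equal to $s$.
The index $s$ is drawn exactly once with probability $(1-1/n)^{n-1}\ge1/e$.
Hence $\Ep|W_s|\ge1/e$, and (P4) applies.

Let $v\ne z_j$, and let $\mu_j$ be uniform on $\{v,z_j\}$.
Put $\chi(v)=1$ and $\chi(z_j)=-1$.
The marginal equations show that, on the support of $\mu$,
\[
\xi_H(x)=1+g_H(x_i)\chi(x_j),\qquad\int g_H\,\dd\mu_i=0,\qquad|g_H|\le1-c.
\]
Hence $\omega_H^{ijz}(u,v)=c_H\{1+g_H(u)\}/\{1-g_H(u)\}$ with $0<c_H\le C$.
Put $\bar g_H=\int g_H\,\dd\hat\mu_i$ and $\bar\chi=\int\chi\,\dd\hat\mu_j$.
By (P1) and (\ref{eq:desym}),
\begin{align}
S_1(\omega^{ijz}(\cdot,v);\mathbf u)\le C\big(n\,\Ep\sup_H|\bar g_H|+\sqrt n\big).
\label{eq:S1}
\end{align}

Now use Lemma~\ref{lem:scaling}\,(1) with $b_j=\bar g_H(\chi-\bar\chi)$ and all other $b_l=0$.
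Since $\log(1+y)\le y-y^2/4$ for $|y|<1$,
\[
\psi(\xi_H,\hat\mu)\le\log\int(1+\bar g_H\chi)e^{-\bar g_H(\chi-\bar\chi)}\dd\hat\mu_j\le\bar g_H\bar\chi-\frac{\bar g_H^2}4\le2\bar\chi^2-\frac{\bar g_H^2}8.
\]
By (\ref{eq:reduction}), $n\bar g_H^2\le8|\ell_n(H)|+16n\bar\chi^2+C$.
As $\Ep\,n\bar\chi^2=1$, we obtain $n\,\Ep\sup_H\bar g_H^2\le C(1+\cE_n)$.
Insert this into (\ref{eq:S1}) and take the supremum over all choices; the excluded case $v=z_j$ contributes at most $\sqrt n$.
The result is
\begin{align}
R_1^2/n\le C(1+\cE_n).
\label{eq:R1}
\end{align}

\medskip\noindent\textbf{Final step: the lower bound for the bilinear term.}
Keep the same $\mu_l$ for $l\ne j$, and take $\mu_j=n^{-1}\sum_t\delta_{v_t}$.
The kernel $\xi_H^{ijz}-1$ is centered in each variable, and the two samples are independent.
Applying (\ref{eq:desym}) in each variable gives
\[
S_2(\xi^{ijz}-1;\mathbf u,\mathbf v)\le4e^2n^2\,\Ep\sup_H|m_H-1|.
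\]
By (\ref{eq:reduction}) and the second bound in (\ref{eq:moments}), the right side is at most $C(n\cE_n+R_1^2)$.
The constant kernel $1$ has $S_2\le n\le CR_1^2$.
The second inequality of Lemma~\ref{lem:transfer} therefore gives $R_2\le C(n\cE_n+R_1^2)$.
Together with (\ref{eq:R1}), this shows that $\Gamma_n\le C(1+\cE_n)$.

It remains to remove the additive constant and to prove part (3).
Take any $H\in\cH$ and any odds ratio $\omega=\omega_H^{ijz}(u,v)\ne1$.
Let $\mu_i$ and $\mu_j$ be uniform on $\{u,z_i\}$ and $\{v,z_j\}$, and let $\mu_l=\delta_{z_l}$ otherwise.
Coding the two variables by signs, we have $\xi_H=1+\rho x_ix_j$ with $\rho=\tanh(\frac14\log\omega)$.
If $B<\infty$, Lemma~\ref{lem:lower} gives $\cE_n\ge\tanh^2(B/4)/12$, which completes part (2).
If $B=\infty$, then $|\rho|$ can be arbitrarily close to $1$.
With probability $4^{-n}$, all observations fall in a given cell where $\xi_H=1-|\rho|$, and then $D_n(H)=-n\log(1-|\rho|)$.
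This proves part (3).\qed

\subsection{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

Assumption~\ref{ass} is immediate in all four cases.

(1) We have $\log\omega_H^{ijz}(u,v)=\langle\theta,w(u,v)\rangle$, where $w$ does not depend on $\theta$ and $\|w\|\le4b$.
Hence
\begin{align}
\omega_H^{ijz}=\sum_{k\ge0}\frac{\langle\theta^{\otimes k},w^{\otimes k}\rangle}{k!}.
\label{eq:series}
\end{align}
By the Cauchy--Schwarz inequality and the orthogonality of the signs, the $k$-th term contributes at most $\sqrt n(4b)^k/k!$ to $R_1$ and $n(4b)^k/k!$ to $R_2$.
So $R_1\le e^{4b}\sqrt n$ and $R_2\le e^{4b}n$.

(2) Consider $N$ functions bounded by $L$.
By (P2) with $p=\log(3N)$, the expected maximum of the absolute values of their single sums is at most $CL\sqrt{n\log(3N)}$.
For double sums it is at most $CLn\log(3N)$.
The numerator of the $k$-th term in (\ref{eq:series}) lies in the absolutely convex hull of $K^k$ functions bounded by $(4b)^k$.
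Summing over $k$ gives $R_1\le C\sqrt{n\log(2K)}$ and $R_2\le Cn\log(2K)$.

(3) In the seminorm $\onorm{\cdot}$, the class has a $2^{-k}B$-net with at most $(1+2^{k+1})^K$ elements.
Also $|\omega_H-\omega_{H'}|\le e^B\onorm{H-H'}$.
Write $\omega_H$ as a telescoping series along these nets and apply the maximal bounds from (2) to each increment.
This gives $R_1\le C\sqrt{Kn}$ and $R_2\le CKn$.

(4) Here constants may depend on the spaces.
Fix $J$.
In each $\cX_i$ choose $2^{-k}$-nets with at most $C2^{k\alpha}$ points, for $k=0,\ldots,J$.
Send each point to a nearest point of the net at level $J$, that point to a nearest point at level $J-1$, and so on.
This defines nested partitions, where level $k$ has at most $C2^{k\alpha}$ cells of diameter at most $4\cdot2^{-k}$.

Let $g\ge0$ be bounded and Lipschitz on $\cX_i$ or on $\cX_i\times\cX_j$.
Taking its infimum over the cells, or products of cells, at successive levels gives
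\begin{align}
g=\sum_{k=0}^Jg_k+g_*,\qquad0\le g_k\le C2^{-k},\qquad0\le g_*\le C2^{-J},
\label{eq:multiscale}
\end{align}
where $g_k$ is constant on the cells, or products of cells, of level $k$.
Summing over the cells $F$ of level $k$, we have $\Ep\sum_F|\sum_{s:u_s\in F}\sigma_s|\le C(n2^{k\alpha})^{1/2}$.
The odds ratios are uniformly bounded and Lipschitz, so
\[
R_1\le C\Big(n2^{-J}+\sqrt n\sum_{k\le J}2^{k(\alpha/2-1)}\Big),\qquad
R_2\le C\Big(n^22^{-J}+n\sum_{k\le J}2^{k(\alpha-1)}\Big).
\]
Apply the Cauchy--Schwarz inequality to the first sum, and take $2^J$ of order $n^{1/\max(\alpha,1)}$.
We obtain
\begin{align}
\frac{\Gamma_n}n\le C\Big(2^{-J}+\frac1n\sum_{k\le J}2^{k(\alpha-1)}\Big)\le C\delta_n.
\label{eq:delta}
\end{align}

For cubes, choose points $z_1,u_1,\ldots,u_n$ in $\cX_1$ at mutual distance at least $2\tau$, where $\tau=cn^{-1/\alpha}$.
Choose $z_2,v_1,\ldots,v_n$ in $\cX_2$ in the same way.
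Given the signs, put $H(u_s,v_t)=\tau\sigma_s\sigma_t'$, and put $H=0$ at the grid points with first coordinate $z_1$ or second coordinate $z_2$.
This function extends to a $1$-Lipschitz function of $(x_1,x_2)$.
It satisfies
\[
\sum_{s,t}\sigma_s\sigma'_t\,\omega_H^{12z}(u_s,v_t)=n^2\sinh\tau+\cosh\tau\sum_{s,t}\sigma_s\sigma'_t.
\]
Hence $R_2\ge n^2\tau$, and Theorem~\ref{thm:main}\,(2) finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:SY}}\label{app:SY}

After rescaling $\theta$ and $h$, the bounds in part (1) follow from Theorems~\ref{thm:main}\,(1) and \ref{thm:examples}\,(1).
If two bivariate marginals differ, they differ on a rectangle.
Lemma~\ref{lem:lower}, applied to the centered indicators of its sides, shows that the rate is exact.

For part (2), let $\mu_i$ have the density $r_i(\cdot;\nu_0)$.
Put $g^{i,\nu}=|\log\{r_i(\cdot;\nu_0)/r_i(\cdot;\nu)\}|$ and $\Delta_{i,\nu}=\|r_i(\cdot;\nu)-r_i(\cdot;\nu_0)\|_1$.
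By (\ref{eq:stability}), the expression inside the supremum is at most
\[
\frac{|D_n(\theta)|}n+C\sum_i\Delta_{i,\nu}+\sum_i\int g^{i,\nu}\dd\hat\mu_i.
\]
The log ratio of the two densities is Lipschitz on a bounded space, and it takes both nonnegative and nonpositive values.
So the functions $g^{i,\nu}$ are uniformly bounded and Lipschitz, and $\int g^{i,\nu}\dd\mu_i\le C\Delta_{i,\nu}$.
By (\ref{eq:multiscale}), simultaneously for all $\nu$,
\[
\int g^{i,\nu}\dd\hat\mu_i\le2\int g^{i,\nu}\dd\mu_i+C2^{-J}+C\sum_{k\le J}2^{-k}\sum_{F\text{ of level }k}\{\hat\mu_i(F)-2\mu_i(F)\}_+.
\]
The inequality $(y-a)_+\le y^2/(4a)$ for $a>0$ gives $\Ep\{\hat\mu_i(F)-2\mu_i(F)\}_+\le1/(4n)$; this also holds when $\mu_i(F)=0$.
With $J$ as in (\ref{eq:delta}), the last two terms have mean at most $C\delta_n$.
Together with part (1), this proves part (2).\qed

\end{document}
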